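# A SHORT CONVERGENCE PROOF FOR THE TVL1 ALTERNATING MINIMIZATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence results of Yang, Zhang and Yin [14] for their TVL1 deblurring algorithm. As in their analysis, the penalty parameters are fixed, and the difference and blurring operators have no common nonzero null vector. Convergence of the iterates, finite convergence of certain auxiliary variables (with one misprinted threshold corrected) and the q-linear estimate all follow from one two-sided bound on the objective gap. That bound comes from two applications of an elementary convexity inequality. The estimate for finite convergence bounds the last exceptional iteration, and not only the number of such iterations. The q-linear factor of [14] can equal one, so we also give a direct proof of q-linear convergence with some factor below one, which may depend on the starting point.

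**Key words.** total variation, alternating minimization, shrinkage, finite convergence, q-linear convergence

**AMS subject classifications.** 68U10, 65K10, 90C25

## 1. Introduction.

Let $f\in\mathbb R^{mn^2}$ be an observation of an $n\times n$ image with $m$ channels, blurred by a known matrix $K$ and damaged by impulsive noise. Yang, Zhang and Yin [14] restore the image through a quadratic penalty approximation of the TVL1 model. After rescaling, their problem is

$$
\min_{\mathbf w,z,u}\ \sum_{i=1}^{n^2}\Big(\alpha_i\|\mathbf w_i\|+\frac\beta2\|\mathbf w_i-G_iu\|^2\Big)+\tau\|z\|_1+\frac\beta2\|z-(Ku-f)\|^2, \tag{1.1}
$$

where $G_i\in\mathbb R^{q\times mn^2}$ are local difference operators and $\alpha_i,\beta,\tau>0$ are fixed. Their algorithm minimizes alternately in $(\mathbf w,z)$ and in $u$.

Their main result assumes that $K$ and the $G_i$ have no common nonzero null vector, and it has three parts [14, Theorems 3.4–3.6]. The iterates converge to a solution. Auxiliary variables whose limiting arguments lie strictly below the shrinkage threshold vanish after finitely many steps. The remaining variables obey a q-linear estimate with an explicit spectral factor. We prove all three parts from a single inequality.

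### 1.1. Operator approach.

The proof in [14] follows [13] and is related to the analysis in [7]. It writes the iteration as a composition of nonexpansive maps, examines the cases of equality, and makes separate counting arguments for $\mathbf w$ and $z$. Three lemmas and the convergence theorem itself are left to analogy with [13].

The shortest alternative known to us eliminates $u$, which turns the algorithm into a proximal gradient method (compare [3]). Convergence then follows from the theory of averaged operators [4]. Exceptional iterations can be counted using firm nonexpansiveness of shrinkage, as in [10, Proposition 3.6] and [6, Theorem 3.9]. A factor below one can be obtained by combining the error bound for the group lasso [12, 15] with the results of [2].

### 1.2. Objective gap approach.

We work with values of the objective, and the individual ingredients are known. Proposition 2.1 below is the standard three-point inequality; strong convexity relative to a quadratic coupling is also used in [8]. The upper bound in Lemma 3.1 and its summation follow the pattern of Csiszár and Tusnády [5] (see also [9]) and of Beck and Teboulle [1]. Certifying zero blocks by a small gap is the principle of safe screening, which gives identification times in [11]. The proof of Theorem 3.2 ends with the usual Fejér argument, and the spectral estimate in Theorem 3.4 is the one in [14].

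### 1.3. Contributions.

Our simplification is to obtain both an upper and a lower bound on the same gap from Proposition 2.1. Each of the three theorems then takes a few lines. The proof does not use nonexpansiveness of shrinkage, cases of equality, averaged operators, subdifferential calculus, or the fact that fixed points are minimizers. It treats $\mathbf w$ and $z$ together, allows arbitrary positive weights, and relies on no cited result. It also bounds the *last* exceptional iteration, which a counting argument does not do.

Two points in the statement of [14, Theorem 3.5] need care: the threshold for $z$ must be $\tau/\beta$ in place of the printed $\tau$, and the initial auxiliary variables must be tied to $u^0$. Both are explained after Theorem 3.3.

Theorem 3.5 below is a supplement and is not needed for the three theorems of [14]. It gives a factor below one under the same assumption. Its conclusion is within reach of the theory in [2, 12, 15], but the proof here needs no error bound theorem.

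### 1.4. Organization.

Section 2 sets up the algorithm and the convexity inequality. Section 3 contains the convergence proofs. Section 4 gives an example, and Section 5 concludes.

## 2. Basic algorithm and optimality.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\rho(\cdot)$ is the spectral radius, and semicolons denote stacking. Put

$$
v=(\mathbf w_1;\dots;\mathbf w_{n^2};z),\qquad G=(G_1;\dots;G_{n^2}),\qquad H=(G;K),\qquad b=(0;f),\qquad M=H^\top H .
$$

A subscript $i$ on a vector of the size of $v$ selects a *block*. A block is either the position of one $\mathbf w_i$, with threshold $a_i=\alpha_i/\beta$, or the position of one entry of $z$, with threshold $a_i=\tau/\beta$. Our ordering of coordinates differs from that of [14] by a permutation, which changes no norm or spectral radius below.

### 2.1. The alternating minimization algorithm.

Multiplying the objective of (1.1) by $2/\beta$ gives

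$$
J(v,u)=2\sum_i a_i\|v_i\|+\|Hu-b-v\|^2 . \tag{2.1}
$$

For fixed $u$, write $x=Hu-b$. Among blocks $v_i$ of a given length, a nonnegative multiple of $x_i$ is best. Optimizing the length gives the shrinkage formula

$$
v_i=\max\{\|x_i\|-a_i,0\}\,\frac{x_i}{\|x_i\|}\qquad(v_i=0\text{ if }x_i=0). \tag{2.2}
$$

For fixed $v$, the minimizers in $u$ are the solutions of the normal equations

$$
H^\top(Hu-b-v)=0. \tag{2.3}
$$

**Algorithm 1** ([14]). Choose any $u^0$. For $k=0,1,\dots$:

1. compute $v^{k+1}$ from (2.2) with $u=u^k$;
2. compute $u^{k+1}$ from (2.3) with $v=v^{k+1}$.

### 2.2. Optimality conditions.

A solution $(v^*,u^*)$ minimizes $J$ in each variable separately, so it satisfies (2.2) and (2.3). Beyond this we need only the following fact.

**Proposition 2.1.** *Let $F(y)=g(y)+\|Ay-c\|^2$, where $g$ is a real-valued convex function and $A$ is a matrix. If $\bar y$ minimizes $F$, then for all $y$,*

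$$
F(y)\ge F(\bar y)+\|A(y-\bar y)\|^2 .
$$

*Proof.* For $0<t<1$, convexity of $g$ and expansion of the square give

$$
F(\bar y)\le F\big((1-t)\bar y+ty\big)\le(1-t)F(\bar y)+tF(y)-t(1-t)\|A(y-\bar y)\|^2 .
$$

Subtract $F(\bar y)$, divide by $t$, and let $t\to0$. □

## 3. Convergence analysis.

We work under the hypothesis of [14] on null spaces.

**Assumption 1.** $\mathcal N(G)\cap\mathcal N(K)=\{0\}$.

Thus $H$ is injective, $\|u\|_M=\|Hu\|$ is a norm, and $P=HM^{-1}H^\top$ is an orthogonal projection. On a sublevel set of $J$, the first term of (2.1) bounds $v$ and the second then bounds $u$. Hence $J$ attains its minimum $J^*$.

For a solution $(v^*,u^*)$, define the gap and the residuals by

$$
\Delta_k=J(v^{k+1},u^k)-J^*,\qquad p^k=Hu^k-b-v^{k+1},\qquad p^*=Hu^*-b-v^* .
$$

The gaps are nonnegative. They are also nonincreasing, because each step of Algorithm 1 is a minimization. By (2.3),

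$$
H^\top p^*=0\qquad\text{and}\qquad H(u^k-u^*)=P(v^k-v^*)\quad(k\ge1). \tag{3.1}
$$

**Lemma 3.1.** *Under Assumption 1, for every solution $(v^*,u^*)$ and every $k\ge0$,*

$$
\|p^k-p^*\|^2\ \le\ \Delta_k\ \le\ \|u^k-u^*\|_M^2-\|v^{k+1}-v^*\|^2 . \tag{3.2}
$$

*Consequently,*

$$
\|u^{k+1}-u^*\|_M\le\|v^{k+1}-v^*\|\le\|u^k-u^*\|_M \tag{3.3}
$$

*and*

$$
(k+1)\Delta_k\le\|u^0-u^*\|_M^2 . \tag{3.4}
$$

*Proof.* Proposition 2.1, applied to $J$ and its minimizer $(v^*,u^*)$, is the left half of (3.2). Applied to $J(\cdot,u^k)$ and its minimizer $v^{k+1}$, it gives

$$
J(v^{k+1},u^k)+\|v^{k+1}-v^*\|^2\le J(v^*,u^k)=J^*+\|H(u^k-u^*)\|^2 .
$$

The equality holds because the residual at $(v^*,u^k)$ is $p^*+H(u^k-u^*)$, a sum of orthogonal vectors by (3.1). This is the right half of (3.2).

The first inequality in (3.3) follows from (3.1), and the second from (3.2). Therefore $\Delta_j\le\|u^j-u^*\|_M^2-\|u^{j+1}-u^*\|_M^2$. Summing over $j=0,\dots,k$ and using $\Delta_k\le\Delta_j$ gives (3.4). □

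**Theorem 3.2 (Convergence).** *Under Assumption 1, for any $u^0$, the iterates $(v^k,u^k)$ of Algorithm 1 converge to a solution of (1.1).*

*Proof.* By (3.3), the pairs $(v^{k+1},u^k)$ are bounded and so have a cluster point. Since $\Delta_k\to0$ by (3.4) and $J$ is continuous, this point is a solution. Take it as $(v^*,u^*)$ in (3.3). Then $\|u^k-u^*\|_M$ is nonincreasing and has a subsequence tending to zero, so it tends to zero. By (3.3), so does $\|v^{k+1}-v^*\|$. □

From now on $(v^*,u^*)$ denotes the limit. Let

$$
\delta_i=a_i-\|(Hu^*-b)_i\|,\qquad L=\{i:\delta_i>0\},\qquad E=\{i:\delta_i\le0\}.
$$

**Theorem 3.3 (Finite convergence).** *Under Assumption 1, for any $u^0$ and every $i\in L$,*

$$
v_i^k=v_i^*=0\qquad\text{for all }k>\|u^0-u^*\|_M^2/\delta_i^2 .
$$

*Proof.* By (2.2), $v_i^*=0$, and hence $\|p_i^*\|=a_i-\delta_i$. If $v_i^{k+1}\ne0$, then (2.2) gives $\|p_i^k\|=a_i$. In that case (3.2) and (3.4) yield

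$$
\delta_i^2\le\|p_i^k-p_i^*\|^2\le\Delta_k\le\frac{\|u^0-u^*\|_M^2}{k+1}. \qquad □
$$

*Remark.* To recover [14, Theorem 3.5], let $\omega_1$ and $\omega_2$ be the least values of $\delta_i$ over the $\mathbf w$-blocks and the $z$-blocks of $L$, respectively. The algorithm never reads $v^0$, and the recursion used in [14] presupposes that $u^0$ is obtained from $v^0$ by (2.3). Then (3.1) holds for $k=0$ as well, so $\|u^0-u^*\|_M\le\|v^0-v^*\|$. Thus the two groups of blocks vanish at every iteration beyond $\|v^0-v^*\|^2/\omega_1^2$ and $\|v^0-v^*\|^2/\omega_2^2$, respectively. These are the bounds of [14].

The index set $L_2$ and the constant $\omega_2$ are printed in [14] with $\tau$, although the shrinkage there has threshold $\tau/\beta$. We use $\tau/\beta$ throughout. Section 4 shows that the statement is false with $\tau$.

Let $v_E$ and $P_{EE}$ be the subvector and principal submatrix on the coordinates of the blocks in $E$. If $E$ is empty, set $\rho(P_{EE})=0$.

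**Theorem 3.4 (q-linear estimate).** *Under Assumption 1, for any $u^0$ and all sufficiently large $k$,*

1. $\|v_E^{k+1}-v_E^*\|\le\sqrt{\rho(P_{EE})}\,\|v_E^k-v_E^*\|$;
2. $\|u^{k+1}-u^*\|_M\le\sqrt{\rho(P_{EE})}\,\|u^k-u^*\|_M$.

*Proof.* For large $k$, Theorem 3.3 shows that $v^k-v^*$ is supported on $E$. By (3.1) and $P^\top P=P$,

$$
\|u^k-u^*\|_M^2=(v^k-v^*)^\top P(v^k-v^*)\le\rho(P_{EE})\,\|v_E^k-v_E^*\|^2 .
$$

Combine $\|v_E^{k+1}-v_E^*\|\le\|u^k-u^*\|_M$, which follows from (3.3), with this bound at $k$ to get assertion 1, and with this bound at $k+1$ to get assertion 2. □

This completes the proof of Theorems 3.4–3.6 of [14].

If $\rho(P_{EE})=1$, Theorem 3.4 gives no contraction. The next result covers that case too. Its proof uses the half-line structure of shrinkage, which also underlies the error bound in [15].

**Theorem 3.5 (Global q-linear convergence).** *Under Assumption 1, for any $u^0$ there is $\theta\in[0,1)$, depending on $u^0$ and the data, such that for all $k\ge0$,*

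$$
\|u^{k+1}-u^*\|_M\le\theta\|u^k-u^*\|_M,\qquad \|v^{k+2}-v^*\|\le\theta\|v^{k+1}-v^*\| .
$$

*Proof.* Write $\varepsilon_k=\|u^k-u^*\|_M$. It suffices to find $\kappa\in(0,1]$ with $\Delta_k\ge\kappa\varepsilon_k^2$ for all $k$. Indeed, (3.2) then gives $\|v^{k+1}-v^*\|\le\sqrt{1-\kappa}\,\varepsilon_k$, and both claims follow from (3.3).

If $\Delta_k=0$, then $(v^{k+1},u^k)$ is a solution. Applying (3.3) to this solution gives $u^j=u^k$ for all $j\ge k$, so $\varepsilon_k=0$. Hence, if no $\kappa$ exists, there is a subsequence of indices $k\to\infty$ along which

$$
\varepsilon_k>0,\qquad \Delta_k/\varepsilon_k^2\to0,\qquad (u^k-u^*)/\varepsilon_k\to y,\qquad\|y\|_M=1 .
$$

Along it, $(p^k-p^*)/\varepsilon_k\to0$ by (3.2), and therefore $(v^{k+1}-v^*)/\varepsilon_k\to Hy$.

Put $v(t)=v^*+tHy$. We claim that for every block $i$ and all small $t\ge0$,

$$
a_i\|v_i(t)\|=\langle p_i^*,v_i(t)\rangle . \tag{3.5}
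$$

For $i\in L$, Theorem 3.3 gives $v_i(t)=0$. For $i\in E$, formula (2.2) gives $\|p_i^*\|=a_i$, $v_i^*=\lambda p_i^*$ and $v_i^{k+1}=\lambda_kp_i^k$, where $\lambda_k=\|v_i^{k+1}\|/a_i\to\lambda=\|v_i^*\|/a_i$. Divide the identity

$$
v_i^{k+1}-v_i^*=(\lambda_k-\lambda)p_i^*+\lambda_k(p_i^k-p_i^*)
$$

by $\varepsilon_k$ and pass to the limit. This shows that $(Hy)_i=\sigma p_i^*$, where $\sigma=\lim(\lambda_k-\lambda)/\varepsilon_k$ is nonnegative if $\lambda=0$. So $v_i(t)=(\lambda+t\sigma)p_i^*$ has a nonnegative coefficient for small $t\ge0$, which proves (3.5).

Summing (3.5) and using $H^\top p^*=0$ shows that $\sum_ia_i\|v_i(t)\|$ is constant for small $t\ge0$. The residual at $(v(t),u^*+ty)$ is always $p^*$. This pair is therefore a solution for some $t>0$. By (3.3), $\|u^k-u^*-ty\|_M$ is nonincreasing, and its limit is $t$. Thus $\|u^k-u^*-ty\|_M^2\ge t^2$, that is,

$$
\varepsilon_k\ge2t\,y^\top M\,(u^k-u^*)/\varepsilon_k .
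$$

Along the subsequence, the left side tends to $0$ and the right side to $2t>0$, a contradiction. □

## 4. An example.

Take a $2\times2$ grayscale image with periodic forward differences, $K=I$, $\alpha_i=1$ and $\beta=\tau=2$. Let $\xi$ be the image equal to $1$ in the first column and $-1$ in the second, and let $f=2\xi$. Then $\|G_i\xi\|=2$ and $G^\top G\xi=4\xi$. For $u^k=t\xi$ with $1/4\le t\le2$, formulas (2.2) and (2.3) give

$$
\mathbf w_i^{k+1}=\big(t-\tfrac14\big)G_i\xi,\qquad z^{k+1}=-\max\{1-t,0\}\,\xi,\qquad u^{k+1}=\frac{4t+1-\max\{1-t,0\}}5\,\xi .
$$

If $u^0=\xi/2$, the iterates are constant. Every entry of $Ku^*-f$ has modulus $3/2<\tau$, yet $z^k=z^*=-\xi/2$ for all $k\ge1$. So finite convergence to zero fails with the threshold $\tau$.

If $u^0=f$, the initialization used in [14], then $u^k=(1+(4/5)^k)\,\xi$ and $u^*=\xi$. Here $L$ is empty, so $\rho(P_{EE})=\rho(P)=1$. Theorem 3.4 gives no contraction, while Theorem 3.5 holds with $\theta=4/5$.

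## 5. Concluding remarks.

Under Assumption 1 and for fixed penalty parameters, the analysis of Algorithm 1 reduces to (3.2). The upper bound gives convergence, the lower bound turns the decay of the gap into finite convergence, and the spectral estimate follows by restricting $P$ to $E$. The factor in Theorem 3.5 is not explicit, and continuation in the penalty parameters is not treated here.
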